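\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\ox}{\bar x}
\newcommand{\oy}{\bar y}
\newcommand{\oz}{\bar z}
\newcommand{\oH}{\bar H}
\newcommand{\oJ}{\bar J}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\sub}{\partial}
\newcommand{\dd}{\mathrm d}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator*{\mini}{minimize}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Algorithm}[Theorem]{Algorithm}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

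\begin{center}
{\Large\bf A Short Proof of Superlinear Convergence of Stabilized SQP for
Piecewise Linear-Quadratic Composite Problems}\\[2ex]
Claude. Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.}
Hang and Sarabi recently proved that the stabilized sequential quadratic programming method
converges locally and superlinearly for composite problems with a convex piecewise
linear-quadratic modeling function. They assume either the second-order sufficient condition or,
for polyhedral modeling functions, noncriticality of the multiplier together with a relative
interior condition. This paper gives a short proof of both assertions under the same hypotheses.
One application of Hoffman's lemma, combined with monotonicity of the subdifferential, gives both
the bound on the step and the superlinear decrease of the error. The proof uses no auxiliary
subproblem, reduction lemma, second-order calculus, or calmness theorem for the KKT system.}

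\section{Introduction}\label{sec:intro}

This paper concerns the local behavior of the stabilized sequential quadratic programming (sSQP)
method for the composite optimization problem
\begin{equation}\label{comp}
\mini_{x\in\R^n}\ \varphi(x)+g(\Phi(x)).
\end{equation}
Here $\varphi:\R^n\to\R$ and $\Phi:\R^n\to\R^m$ are of class $\mathcal C^2$, and
$g:\R^m\to(-\infty,\infty]$ is convex piecewise linear-quadratic (CPLQ). That is, $g$ is convex
and its domain is a finite union of convex polyhedra, on each of which $g$ is a polynomial of
degree at most two. Nonlinear programs (NLPs), minimax problems, and $\ell_1$-regularized problems
all have this form. With the Lagrangian $L(x,y):=\varphi(x)+\la y,\Phi(x)\ra$, the KKT system of
\eqref{comp} is
\begin{equation}\label{kkt}
\nabla_xL(x,y)=0,\qquad y\in\sub g(\Phi(x)).
\end{equation}
Given an iterate $(x,y)$ and a stabilization parameter $\sigma=\sigma(x,y)>0$, the sSQP method
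moves to a nearby solution $(s,q)$ of the subproblem
\begin{equation}\label{ssqp}
\begin{cases}
0=\nabla\varphi(x)+\nabla^2_{xx}L(x,y)(s-x)+\nabla\Phi(x)^*q,\\
q\in\sub g(z),\quad\text{where }\ z:=\Phi(x)+\nabla\Phi(x)(s-x)-\sigma(q-y).
\end{cases}
\end{equation}

Wright \cite{w98} proposed the method for NLPs with nonunique Lagrange multipliers. Hager
\cite{ha98} proved its fast convergence with no constraint qualification under a strong
second-order condition, and Fischer \cite{fi02} placed it in a general framework for problems with
nonisolated solutions. Fern\'andez and Solodov \cite{fs10} showed that the usual second-order
sufficient condition (SOSC) is enough. For equality constraints, Izmailov and Solodov \cite{is12}
needed only noncriticality of the multiplier. Hang and Sarabi \cite[Theorem~5.4]{hs26} extended the
last two results to \eqref{comp}, and theirs is the theorem that we reprove.

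The proof in \cite{hs26} replaces $g$ in \eqref{ssqp} by a model built from its second
subderivative. It solves this auxiliary system and bounds its solutions by a contradiction argument
involving active index sets and a projection onto the kernel of the adjoint Jacobian. It then
returns to \eqref{ssqp} through the reduction lemma of \cite{s22}. Convergence follows from
Fischer's theorem and the calmness results of \cite{s22}.

We work with \eqref{ssqp} directly. The graph of $\sub g$ is a finite union of convex polyhedra,
and Hoffman's lemma gives an exact multiplier $\hat q$ close to $q$ \emph{within a polyhedron that
contains $(z,q)$}. Using Hoffman's lemma piece by piece is Robinson's idea \cite{r81}, and the
resulting estimate is a linearized form of the known error bound at noncritical multipliers
\cite{is12,s22}. The simplification comes from also using the segment that joins the two points
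inside the graph. Monotonicity of $\sub g$ along this segment gives a sign condition on $\hat q$,
and the bound on the dual step then follows from the Cauchy--Schwarz inequality. This one argument
replaces the step estimates \cite[Propositions~3.6 and~4.6]{hs26}, the nonsingularity argument in
\cite[Proposition~4.3]{hs26}, and the calmness results. Solvability under the SOSC comes from
minimizing over a ball of radius $\sqrt\sigma$, for which the definition of the second
subderivative suffices.

Section~\ref{sec:pre} lists the two classical facts that we use and rewrites the subproblem.
Section~\ref{sec:sosc} proves solvability under the SOSC. Section~\ref{sec:non} proves the main
estimate and deduces solvability in the polyhedral case. Section~\ref{sec:conv} contains the
convergence theorem.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

We use Euclidean norms on $\R^n$ and $\R^m$, and the sum of the norms on product spaces. The closed
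ball with center $x$ and radius $r$ is $\B_r(x)$, the transpose of a matrix $A$ is $A^*$, and $\ri$
denotes relative interior. Throughout, $(\ox,\oy)$ is a fixed solution to \eqref{kkt}, and
\[
\oz:=\Phi(\ox),\qquad \oH:=\nabla^2_{xx}L(\ox,\oy),\qquad \oJ:=\nabla\Phi(\ox).
\]
The Lagrange multipliers at $\ox$ form the closed convex set
\[
\Lambda:=\big\{p\in\sub g(\oz)\ \big|\ \oJ^*(p-\oy)=0\big\},
\]
and the distance from $(x,y)$ to $\{\ox\}\times\Lambda$ is
$\rho(x,y):=\|x-\ox\|+\dist(y,\Lambda)$. As in \cite{hs26}, we always assume that there are
constants $0<\kappa_1\le\kappa_2$ and a closed ball $\mathcal V$ centered at $(\ox,\oy)$ such that
\begin{equation}\label{eb}
\kappa_1\rho(x,y)\le\sigma(x,y)\le\kappa_2\rho(x,y)\qquad\text{for all }(x,y)\in\mathcal V.
\end{equation}

Put $h(v):=g(\oz+v)-g(\oz)-\la\oy,v\ra$. This function is convex and nonnegative, with $h(0)=0$ and
$\sub h(v)=\sub g(\oz+v)-\oy$. The second subderivative of $g$ at $\oz$ for $\oy$ is
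\begin{equation}\label{ssd}
\dd^2g(\oz,\oy)(v):=\liminf_{t\searrow0,\ v'\to v}\frac{2h(tv')}{t^2}\ \ge 0,
\end{equation}
and the SOSC at $(\ox,\oy)$ is the condition
\begin{equation}\label{sosc}
\la\oH u,u\ra+\dd^2g(\oz,\oy)(\oJ u)>0\qquad\text{for all }u\ne0.
\end{equation}
In \cite{hs26} this inequality is required only when $\oJ u$ lies in the critical cone, which is the
set of $v$ with $\liminf_{t\searrow0,\,v'\to v}h(tv')/t=0$. The two formulations agree, because
\eqref{ssd} is infinite outside that cone.

\subsection{Polyhedral Properties}

Apart from elementary convex analysis, we use only the following two facts.
\begin{itemize}
\item[(F1)] A CPLQ function $g$ is lower semicontinuous, and the graph $\gph\sub g$ is a finite
union of convex polyhedra \cite[Propositions~10.21 and~12.30]{rw}.
\item[(F2)] (Hoffman's lemma \cite{ho52}.) Let $P$ be a convex polyhedron and $R$ an affine mapping
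such that $Z:=\{\zeta\in P\mid R(\zeta)=0\}$ is nonempty. Then there is $c>0$ with
$\dist(\zeta,Z)\le c\|R(\zeta)\|$ for all $\zeta\in P$.
\end{itemize}

\subsection{A Centered Form of the Subproblem}

Let $(x,y)\in\mathcal V$ with $\sigma=\sigma(x,y)>0$, and write $H:=\nabla^2_{xx}L(x,y)$ and
$J:=\nabla\Phi(x)$. Let $p$ be either $\oy$ or the projection of $y$ onto $\Lambda$. In both cases
$\|p-\oy\|\le\|y-\oy\|$. In the variables $u:=s-\ox$, $v:=z-\oz$, and $w:=q-p$, the subproblem
\eqref{ssqp} becomes
\begin{equation}\label{cen}
Hu+J^*w=a,\qquad v=Ju-\sigma(w-b),\qquad p+w\in\sub g(\oz+v),
\end{equation}
with the data
\begin{equation}\label{ab}
a:=H(x-\ox)-\nabla_xL(x,p),\qquad b:=y-p+\sigma^{-1}\big(\Phi(x)+J(\ox-x)-\oz\big).
\end{equation}
Let $\lambda$ be a Lipschitz constant of $\nabla\Phi$ on $\{x\mid(x,\oy)\in\mathcal V\}$, and put
$\ell:=\lambda/\kappa_1$. Then $\lambda\|x-\ox\|\le\ell\sigma$ by \eqref{eb}. Let $\mu$ be the
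modulus of continuity of $\nabla^2_{xx}L$ on $\mathcal V$, so that $\mu$ is nondecreasing and
$\mu(r)\to0$ as $r\searrow0$. Since $\nabla_xL(\ox,p)=0$, Taylor's formula gives
\begin{equation}\label{data}
\begin{gathered}
\|J-\oJ\|\le\ell\sigma,\qquad \|b\|\le\|y-p\|+\ell\|x-\ox\|,\\
\|a\|\le\mu\big(\|x-\ox\|+\|y-p\|\big)\,\|x-\ox\|.
\end{gathered}
\end{equation}

\section{Solvability of Subproblems under SOSC}\label{sec:sosc}

At this stage we only need a solution with $(z,q)$ close to $(\oz,\oy)$, with no estimate on how
close. We minimize over a ball and show that the ball constraint is inactive. This device is
standard; see \cite{ya25} for its use with sSQP. The scaling by $\sqrt\sigma$ also appears in
\cite[Proposition~3.2]{hs26}, which extends \cite[Proposition~1]{fs10}.

\begin{Proposition}\label{prop:sosc}
Assume the SOSC \eqref{sosc}, and let $U$ be any neighborhood of $(\oz,\oy)$. Then for all $(x,y)$
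sufficiently close to $(\ox,\oy)$ with $\sigma(x,y)>0$, the subproblem \eqref{ssqp} has a solution
with $(z,q)\in U$.
\end{Proposition}

\begin{proof}
Take $p=\oy$ and put $t:=\sqrt\sigma$. All limits below are taken as $(x,y)\to(\ox,\oy)$ with
$\sigma>0$. By \eqref{eb} and \eqref{data}, we have $t\to0$, $a/t\to0$, and $b\to0$. Consider the
function
\[
F(u,v):=\tfrac12\la Hu,u\ra-\la a,u\ra+h(v)+\tfrac{\sigma}{2}\|w\|^2,
\qquad\text{where }w:=b+\sigma^{-1}(Ju-v).
\]
It is lower semicontinuous, and it is coercive on $\B_t(0)\times\R^m$ because $h\ge0$. Let $(u,v)$
be a minimizer over this set and put $\xi:=u/t$, so that $\|\xi\|\le1$. Multiplying the inequality
$F(u,v)\le F(0,0)$ by $2/t^2$ gives
\begin{equation}\label{energy}
\la H\xi,\xi\ra+\frac{2h(v)}{t^2}+\|w\|^2\le\|b\|^2+\frac{2\|a\|}{t}\longrightarrow0.
\end{equation}
Hence $(\xi,w)$ stays bounded. Along any sequence on which it converges, say to
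$(\bar\xi,\bar w)$, we have $v/t=J\xi-t(w-b)\to\oJ\bar\xi$. Then \eqref{ssd} and \eqref{energy}
yield
\[
\la\oH\bar\xi,\bar\xi\ra+\dd^2g(\oz,\oy)(\oJ\bar\xi)+\|\bar w\|^2\le0.
\]
The SOSC forces $\bar\xi=0$, and then $\bar w=0$. Thus $\xi$, $w$, and $v$ all tend to zero.

For $(x,y)$ close to $(\ox,\oy)$, we therefore have $(\oz+v,\oy+w)\in U$ and $\|u\|<t$. Since the
ball constraint is inactive, Fermat's rule in $u$ gives $Hu+J^*w=a$. Fermat's rule in $v$ gives
$w\in\sub h(v)$. Together with the definition of $w$, these are the relations \eqref{cen}.
\end{proof}

\section{Error Bounds and Solvability under Noncriticality}\label{sec:non}

We use the same notion of noncriticality as \cite{s22,hs26}.

\begin{Definition}
Let $T$ be the tangent cone to $\gph\sub g$ at $(\oz,\oy)$, that is, the graph of the graphical
derivative $D(\sub g)(\oz,\oy)$. The multiplier $\oy$ is \emph{noncritical} if the relations
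$\oH u+\oJ^*w=0$ and $(\oJ u,w)\in T$ imply $u=0$.
\end{Definition}

The SOSC implies noncriticality \cite[Proposition~3.9]{s22}. We do not rely on this, and treat both
conditions directly in the following lemma, which is the core of the proof.

\begin{Lemma}\label{lem:key}
Assume that $\oy$ is noncritical or that the SOSC \eqref{sosc} holds. Then there are a neighborhood
$U$ of $(\oz,\oy)$ and a constant $c>0$ with the following property. For every $u\in\R^n$ and every
$(\oz+v,q)\in U\cap\gph\sub g$, there is $\hat q\in\Lambda$ such that
\begin{gather}
\|u\|+\|q-\hat q\|\le c\big(\|\oH u+\oJ^*(q-\oy)\|+\|v-\oJ u\|\big),\label{key1}\\
\la\hat q-p,\,v-\oJ u\ra\ge0\qquad\text{for all }p\in\Lambda.\label{key2}
\end{gather}
\end{Lemma}

\begin{proof}
Write $\gph\sub g$ as a finite union of convex polyhedra, and choose $U$ so that it meets only
those containing $(\oz,\oy)$. Since there are finitely many, it suffices to find $c$ for the points
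$(\oz+v,q)$ of one such polyhedron $G$. The set
\[
Z:=\big\{(u,v,q)\ \big|\ (\oz+v,q)\in G,\ \ \oH u+\oJ^*(q-\oy)=0,\ \ v-\oJ u=0\big\}
\]
contains $(0,0,\oy)$. We claim that $Z\subset\{0\}\times\{0\}\times\Lambda$.

Let $(u,v,q)\in Z$ and $w:=q-\oy$. By convexity, $(\oz+tv,\oy+tw)\in G$ for all $t\in[0,1]$. Hence
$(\oJ u,w)=(v,w)\in T$, and so $u=0$ if $\oy$ is noncritical. The same segment shows that the
convex function $t\mapsto h(tv)$ has the subgradient $t\la w,v\ra$ at each $t\in[0,1]$. Thus
$h(tv)=\frac12t^2\la w,v\ra$ on $[0,1]$, and
\[
\dd^2g(\oz,\oy)(\oJ u)\le\la w,\oJ u\ra=-\la\oH u,u\ra.
\]
So $u=0$ under the SOSC as well. It follows that $v=0$ and $q\in\Lambda$, as claimed.

Now let $u\in\R^n$ and $(\oz+v,q)\in G$ be arbitrary. A point of $Z$ nearest to $(u,v,q)$ has the
form $(0,0,\hat q)$ with $\hat q\in\Lambda$, and (F2) gives \eqref{key1}. Both $(\oz,\hat q)$ and
$(\oz+v,q)$ lie in $G$, so $\hat q+t(q-\hat q)\in\sub g(\oz+tv)$ for $t\in(0,1]$. For
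$p\in\Lambda\subset\sub g(\oz)$, monotonicity of $\sub g$ therefore gives
\[
\la\hat q+t(q-\hat q)-p,\,v\ra\ge0.
\]
Letting $t\searrow0$ and using $\oJ^*(\hat q-p)=0$ proves \eqref{key2}.
\end{proof}

From now on, $U$ is the neighborhood from Lemma~\ref{lem:key}. We call a solution to \eqref{ssqp}
or \eqref{cen} \emph{localized} if the pair $(z,q)=(\oz+v,p+w)$ belongs to $U$. In the next result
$a$ and $b$ are arbitrary vectors, not necessarily those in \eqref{ab}.

\begin{Proposition}\label{prop:est}
Under the assumptions of Lemma~\ref{lem:key}, there is $C>0$ such that for all $(x,y)$ sufficiently
close to $(\ox,\oy)$ with $\sigma(x,y)>0$ and all $(a,b)\in\R^n\times\R^m$, every localized
solution to \eqref{cen} satisfies
\[
\|u\|+\dist(p+w,\Lambda)\le C\big(\|a\|+\sigma\|b\|\big),\qquad
\|w\|\le\|b\|+C\big(\|a\|+\sigma\|b\|\big).
\]
\end{Proposition}

\begin{proof}
Put $q:=p+w$, take $\hat q$ from Lemma~\ref{lem:key}, and set $e:=\|u\|+\|q-\hat q\|$. By
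\eqref{cen} and $\oJ^*(p-\oy)=0$, the two residuals in the lemma are
\begin{align}
\oH u+\oJ^*(q-\oy)&=a-(H-\oH)u-(J-\oJ)^*w,\label{res1}\\
v-\oJ u&=(J-\oJ)u+\sigma b-\sigma w.\label{res2}
\end{align}
Insert \eqref{res2} into \eqref{key2} and write $w=(\hat q-p)+(q-\hat q)$. Since
$\|J-\oJ\|\le\ell\sigma$, dividing by $\sigma$ and applying the Cauchy--Schwarz inequality gives
\[
\|\hat q-p\|^2\le\|\hat q-p\|\big(\ell\|u\|+\|b\|+\|q-\hat q\|\big).
\]
Consequently,
\begin{equation}\label{wb}
\|w\|\le\|\hat q-p\|+\|q-\hat q\|\le\|b\|+(\ell+2)e.
\end{equation}
Next insert \eqref{res1} and \eqref{res2} into \eqref{key1}, and use \eqref{wb}:
\begin{align*}
e&\le c\Big(\|a\|+\sigma\|b\|+\big(\|H-\oH\|+\ell\sigma\big)\|u\|+(\ell+1)\sigma\|w\|\Big)\\
&\le c(\ell+2)\big(\|a\|+\sigma\|b\|\big)+c\big(\|H-\oH\|+(\ell+2)^2\sigma\big)e.
\end{align*}
For $(x,y)$ close to $(\ox,\oy)$, the last coefficient of $e$ is at most $1/2$, so
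$e\le2c(\ell+2)(\|a\|+\sigma\|b\|)$. This and \eqref{wb} give both estimates with
$C:=2c(\ell+2)^2$.
\end{proof}

For the data \eqref{ab}, the proposition bounds both the new error and the step. Step bounds of
this kind appear in \cite[Proposition~3]{fs10} and \cite{hs26}, and for NLPs under an error bound
assumption in \cite[Proposition~2.1]{wwh26}. Put
\[
\theta(r):=C\big(\mu(r)+(\ell+1)\kappa_2r\big),\qquad \bar\kappa:=(\ell+3)/\kappa_1,
\]
and note that $\theta(r)\to0$ as $r\searrow0$.

\begin{Corollary}\label{cor:step}
Under the assumptions of Lemma~\ref{lem:key}, for all $(x,y)$ sufficiently close to $(\ox,\oy)$ with
$r:=\rho(x,y)>0$, every localized solution to \eqref{ssqp} satisfies
\[
\rho(s,q)\le\theta(r)\,r\le r/2
\qquad\text{and}\qquad
\|s-x\|+\|q-y\|\le\bar\kappa\,\sigma(x,y).
\]
\end{Corollary}

\begin{proof}
We may assume $\theta(r)\le1/2$. Let $p$ be the projection of $y$ onto $\Lambda$. By \eqref{data}
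and \eqref{eb}, we have $\|b\|\le(\ell+1)r$ and $C(\|a\|+\sigma\|b\|)\le\theta(r)r$.
Proposition~\ref{prop:est} now gives the first estimate, and also
\[
\|s-x\|+\|q-y\|\le r+\|u\|+\|w\|\le\big(\ell+2+2\theta(r)\big)r\le\bar\kappa\,\sigma(x,y).\qedhere
\]
\end{proof}

We turn to solvability in the polyhedral case. As in \cite[Lemma~2]{is12} and
\cite[Proposition~4.3]{hs26}, it reduces to a square linear system. Here nonsingularity is a direct
consequence of Proposition~\ref{prop:est}.

\begin{Proposition}\label{prop:poly}
Assume that $g$ is polyhedral and that $\oy\in\ri\sub g(\oz)$ is noncritical. Then for all $(x,y)$
sufficiently close to $(\ox,\oy)$ with $\sigma(x,y)>0$, the subproblem \eqref{ssqp} has a localized
solution.
\end{Proposition}

\begin{proof}
Take $p=\oy$, and let $S$ be the linear span of $\sub h(0)=\sub g(\oz)-\oy$. The function $h$ is a
maximum of finitely many affine functions on a polyhedron. Discarding the functions and constraints
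that are inactive at $0$ shows that $h$ agrees near $0$ with the support function of $\sub h(0)$.
Thus $h(v)=0$ for all small $v\in S^\perp$. By the relative interior condition, every small
$w\in S$ belongs to $\sub h(0)$. For such $v$ and $w$,
\[
h(v')\ge\la w,v'\ra=h(v)+\la w,v'-v\ra\qquad\text{for all }v'\in\R^m.
\]
Therefore
\begin{equation}\label{flat}
(\oz+v,\oy+w)\in U\cap\gph\sub g\qquad\text{for all small }(v,w)\in S^\perp\times S.
\end{equation}

The two equations in \eqref{cen} say that $M(u,v,w)=(a,b)$, where
\[
M:\R^n\times S^\perp\times S\to\R^n\times\R^m,\qquad
M(u,v,w):=\big(Hu+J^*w,\ w+\sigma^{-1}(v-Ju)\big).
\]
By \eqref{flat}, every small $(u,v,w)$ in the domain of $M$ is a localized solution to \eqref{cen}
with the data $(a,b):=M(u,v,w)$. Proposition~\ref{prop:est} bounds $u$ and $w$, and the equation
$v=Ju-\sigma(w-b)$ then bounds $v$. This gives
\[
\|(u,v,w)\|\le C'\|M(u,v,w)\|,
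\]
with $C'$ independent of $(x,y)$ near $(\ox,\oy)$. By homogeneity, the inequality holds on the whole
domain of $M$. Both spaces have dimension $n+m$, so $M$ is invertible and $\|M^{-1}\|\le C'$.

By \eqref{data}, the data \eqref{ab} tend to zero as $(x,y)\to(\ox,\oy)$, and hence so does
$M^{-1}(a,b)$. By \eqref{flat}, it is a localized solution once $(x,y)$ is close enough to
$(\ox,\oy)$.
\end{proof}

\section{Convergence Results}\label{sec:conv}

The method is that of \cite[Algorithm~1]{hs26}.

\begin{Algorithm}[stabilized SQP]\label{alg}
Choose $(x^0,y^0)$, a function $\sigma$ satisfying \eqref{eb}, and a constant $\kappa>0$. For
$k=0,1,\ldots$, stop if $(x^k,y^k)$ solves \eqref{kkt}. Otherwise, let $(x^{k+1},y^{k+1})$ be any
solution $(s,q)$ to \eqref{ssqp} at $(x,y)=(x^k,y^k)$ such that
\begin{equation}\label{adm}
\|s-x\|+\|q-y\|\le\kappa\,\sigma(x,y).
\end{equation}
\end{Algorithm}

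\begin{Theorem}[Hang and Sarabi {\cite[Theorem~5.4]{hs26}}]\label{thm:main}
Let $(\ox,\oy)$ solve the KKT system \eqref{kkt}, let $\sigma$ satisfy \eqref{eb}, and let
$\kappa\ge\bar\kappa$. Assume that either
\begin{itemize}
\item[\rm(a)] the SOSC \eqref{sosc} holds; or
\item[\rm(b)] $g$ is polyhedral, $\oy$ is noncritical, and $\oy\in\ri\sub g(\Phi(\ox))$.
\end{itemize}
Then for every $(x^0,y^0)$ sufficiently close to $(\ox,\oy)$, Algorithm~\ref{alg} is well defined.
Its iterates either terminate at, or converge Q-superlinearly to, a point $(\ox,\hat y)$ with
$\hat y\in\Lambda$.
\end{Theorem}

\begin{proof}
Write $\omega=(x,y)$ and $\bar\omega=(\ox,\oy)$, and put $\gamma:=\kappa\kappa_2$. Call a solution
$\omega^+=(s,q)$ to \eqref{ssqp} \emph{admissible} if it satisfies \eqref{adm}.

Let $\omega$ be close to $\bar\omega$ with $\rho(\omega)>0$. A localized solution exists by
Proposition~\ref{prop:sosc} in case (a) and by Proposition~\ref{prop:poly} in case (b). It is
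admissible by Corollary~\ref{cor:step}. Conversely, every admissible solution is localized, because
\eqref{adm} and \eqref{eb} force $(z,q)\to(\oz,\oy)$ as $\omega\to\bar\omega$. Hence there is
$\varepsilon>0$ such that at each $\omega\in\B_\varepsilon(\bar\omega)$ with $\rho(\omega)>0$,
admissible solutions exist and all of them satisfy
\begin{equation}\label{contr}
\|\omega^+-\omega\|\le\gamma\rho(\omega),\qquad
\rho(\omega^+)\le\theta(\rho(\omega))\,\rho(\omega)\le\tfrac12\rho(\omega).
\end{equation}
Such an $\omega$ does not solve \eqref{kkt}, since otherwise $\omega^+=\omega$ would be admissible
and would violate \eqref{contr}. So in $\B_\varepsilon(\bar\omega)$ the algorithm stops exactly at
the points of $\{\ox\}\times\Lambda$.

Let $\|\omega^0-\bar\omega\|\le\varepsilon/(1+2\gamma)$, and put $r_k:=\rho(\omega^k)$. Note that
$r_0\le\|\omega^0-\bar\omega\|$. By \eqref{contr} and induction, the iterates exist until the
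algorithm stops, and they satisfy
\[
r_k\le2^{-k}r_0,\qquad
\|\omega^k-\bar\omega\|\le\|\omega^0-\bar\omega\|+\gamma\sum_{j<k}r_j\le\varepsilon.
\]
If the algorithm never stops, the step lengths are summable and $r_k\to0$. Thus $\omega^k$ converges
to some $\hat\omega\in\{\ox\}\times\Lambda$. Since $r_k\le\|\omega^k-\hat\omega\|$, we obtain
\begin{equation}\label{rate}
\|\omega^{k+1}-\hat\omega\|\le\gamma\sum_{j>k}r_j\le2\gamma r_{k+1}
\le2\gamma\,\theta(r_k)\,\|\omega^k-\hat\omega\|.
\end{equation}
As $\theta(r_k)\to0$, the convergence is Q-superlinear.
\end{proof}

The final summation is the usual one for nonisolated solutions; compare \cite[Theorem~1]{fi02}.

\begin{Remark}
The requirement that $\kappa$ be large enough is implicit in \cite{hs26}, where the constant is
supplied by Theorems~3.7 and~4.7. It cannot be dropped. Indeed, take $n=m=1$, $\varphi(x)=x^2/2$,
$\Phi=0$, $g=0$, and $\sigma(x,y)=|x|+|y|$. The only solution to \eqref{ssqp} is $(0,0)$, which
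violates \eqref{adm} if $\kappa<1$. We used $\kappa\ge\bar\kappa$ only to show that admissible
solutions exist, so the theorem holds for every $\kappa>0$ for which they do.
\end{Remark}

\section{Concluding Remarks}

The proof gives two quantitative facts with no further work. First, the threshold
$\bar\kappa=3/\kappa_1+\lambda/\kappa_1^2$ depends only on $\kappa_1$ and the Lipschitz constant of
$\nabla\Phi$. Second, if $\varphi$ and $\Phi$ have locally Lipschitz second derivatives, then
$\theta(r)=O(r)$ and \eqref{rate} shows that the convergence is Q-quadratic.

Hang and Sarabi \cite{hs26} ask how to avoid the reduction lemma for problems without polyhedral
structure. Proposition~\ref{prop:sosc} holds, with the same proof, for every proper lower
semicontinuous convex $g$. Under the SOSC, the CPLQ structure thus enters only through
Lemma~\ref{lem:key}, and Theorem~\ref{thm:main}(a) remains true whenever the conclusion of that
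lemma holds. We do not address which nonpolyhedral problems have this property.

\end{document}
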